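# ON THE BURN-IN TIME OF RANDOM WALK ON GROUPS WITH A LARGE ABELIAN SUBGROUP

Claude

*Autonomous unpublished manuscript*

For a Cayley graph of a finite group $G$, with degree $r$ and diameter $\Delta$, the eigenvalue method bounds the total variation mixing time of the continuous-time walk by $O(r\Delta^2\log|G|)$. At bounded degree this bound can be of order $\Delta^3$. We show that if $G$ has an abelian subgroup of index $N$ then, for every symmetric generating set, the mixing time is $O(r\Delta^2\log^3(2N)\log^4(2r\Delta))$. The same bound holds for any finite group with $N$ replaced by the largest dimension of an irreducible representation. In particular, all bounded degree Cayley graphs of metabelian groups mix in time $\Delta^{2+o(1)}$. The exponent 2 is best possible, and the corresponding statement for $L^2$ mixing is false.

## 1. INTRODUCTION

A Markov chain simulation first runs until the starting point is forgotten, and then averages. Aldous [1] showed that averaging needs only a constant multiple of the relaxation time. His bound for the first phase, the *burn-in*, is larger by the logarithm of the number of states. He also bounded the relaxation time of a Cayley graph by its degree and diameter, and noted the lack of comparable general estimates in total variation ([1], Corollary 3.1 and Section 6, iv). We ask how much of the logarithm is really needed on a Cayley graph.

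### 1.1. The Setting

Let $G$ be a nontrivial finite group and let $H=H^{-1}$ be a generating set not containing the identity. Write $r=|H|$, and let $\Delta$ be the diameter of the Cayley graph. The walk $(X_t)$ starts at the identity and is multiplied on the right by each $h\in H$ at rate $1/r$. Let $\mu_t$ be the law of $X_t$ and $\pi$ the uniform distribution. Put

$$\operatorname{tv}(p,q)=\tfrac12\sum_x|p(x)-q(x)|,\qquad \tau=\min\{t:\operatorname{tv}(\mu_t,\pi)\le 1/4\}.$$

Throughout, $C$ denotes an absolute constant whose value may change.

### 1.2. The Result

Theorem 5.1 says that if $G$ has an abelian subgroup of index $N$, then

$$\tau\le C\,r\Delta^2\log^3(2N)\,\log^4(2r\Delta). \tag{1.1}$$

The rank and exponent of the subgroup are arbitrary, and nothing is assumed about how the generators are related to it.

Suppose $G$ is *metabelian*, meaning that its commutator subgroup is abelian. Then Eq. (1.1) gives

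$$\tau\le C\,r^4\Delta^2\log^7(2r\Delta). \tag{1.2}$$

This covers, with arbitrary generators, every group of affine maps $x\mapsto ax+b$ of a finite commutative ring and every wreath product of two finite abelian groups. Cycles show that the exponent of $\Delta$ cannot be lowered.

## 2. THE EIGENVALUE BOUND AND ITS LIMITS

In the form given by Diaconis and Saloff-Coste [7], the diameter estimate of [1] reads

$$\text{spectral gap}\ \ge\ 1/(r\Delta^2). \tag{2.1}$$

Hence $\tau\le Cr\Delta^2\log|G|$. Since $|G|\le(r+1)^\Delta$, this is $O(\Delta^3)$ at bounded degree. One of the open problems listed in Levin and Peres [14] asks whether $\tau=O(r\Delta^2)$ for vertex-transitive graphs.

Quadratic bounds have been proved under two kinds of hypothesis. One is moderate growth (Diaconis and Saloff-Coste [8]; see also Breuillard and Tointon [4] and Guo [10]), which forces $|G|$ to be polynomial in $\Delta$. The other is nonnegative curvature (Münch and Salez [15]), which covers abelian groups and conjugation-invariant $H$. Hermon, Huang and Salez [11] give recent results on abelian and nilpotent groups. Metabelian groups can have exponential growth, and for general generating sets I know of no published bound for them with exponent below 3. There is a reason why the usual tools stop there.

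*Example 2.1* (Peres and Revelle [16]): Let $G=\mathbb Z_2\wr\mathbb Z_n$, generated by moving the lamplighter and switching the current lamp. Then $r=3$ and $\Delta$ has order $n$. The lamplighter stays in half of the circle until time $t$ with probability at least $C^{-1}e^{-Ct/n^2}$. On this event $X_t$ lies in a set of $\pi$-measure $O(2^{-n/2})$. So the $L^2$ distance from $\pi$ is large until a time of order $\Delta^3$.

Thus no bound on the $L^2$ mixing time can prove Eq. (1.2). This excludes eigenvalue sums, logarithmic Sobolev inequalities and the spectral profile. Our proof uses three ideas. Let $A$ be an abelian normal subgroup.

*Idea 1.* Cut time into blocks and condition on the position in $G/A$ at the ends of the blocks. What remains is a sum of independent elements of $A$. The logarithm of its Fourier bound is a potential with a diminishing returns property.

*Idea 2.* Every element of $A$ is represented by a loop of length at most $\Delta$ in $G/A$. Decompose this loop into small loops at dyadic scales. A coupling argument shows that randomizing the small loops lowers the potential little more than running the walk for time about $r\Delta^2$ does.

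*Idea 3.* If these loops lower the potential only slightly, a partial coloring argument gives most elements of $A$ a short description. Counting descriptions then shows that the potential is already small.

Extracting independent abelian increments from blocks of a walk is a familiar device; see Diaconis and Hough [6]. Other borrowed ingredients are credited where they appear.

## 3. NOISE ON AN ABELIAN GROUP

In this section $A$ is a finite abelian group, written additively. A *noise* is a function $\ell:A\to[0,\infty)$. For a character $\chi$ of $A$ put

$$\mathcal E_\ell(\chi)=\sum_b\ell(b)\,(1-\operatorname{Re}\chi(b)),\qquad F(\ell)=\log\sum_\chi e^{-\mathcal E_\ell(\chi)}.$$

So $0\le F(\ell)\le\log|A|$. Let $\langle\cdot\rangle_\ell$ denote the average over $\chi$ with weights proportional to $e^{-\mathcal E_\ell(\chi)}$. The function $f_\ell(b)=\langle\chi(b)\rangle_\ell$ is real and even, and orthogonality of characters gives

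$$\sum_b f_\ell(b)=|A|\,e^{-F(\ell)}. \tag{3.1}$$

Define the *gain* from adding $\ell'$ to $\ell$ by

$$\Phi(\ell'\mid\ell)=F(\ell)-F(\ell+\ell')=-\log\langle e^{-\mathcal E_{\ell'}}\rangle_\ell .$$

Part (i) of the next lemma is Ginibre's inequality [9]. Part (ii) is due to Regev and Stephens-Davidowitz [19] for lattice Gaussians and to Price [18] for heat kernels. We include a proof.

**LEMMA 3.1:**

i. *$0\le f_\ell\le1$, and $f_\ell(b)$ is increasing in $\ell$.*

ii. *$f_\ell(a+b)\ge f_\ell(a)^2f_\ell(b)^2$.*

iii. *$\Phi(\ell'\mid\ell)$ is nonnegative and decreasing in $\ell$. It is increasing, concave and subadditive in $\ell'$.*

iv. *$\Phi(\ell'\mid\ell)\le\sum_b\ell'(b)(1-f_\ell(b))$. If $\ell'$ has total mass 1, this sum is at most $3\Phi(\ell'\mid\ell)$.*

*Proof:* Writing $\chi(b)=e^{i\theta_b}$, identify the characters with a finite subgroup $\Theta$ of the torus $(\mathbb R/2\pi\mathbb Z)^A$. Let $\Xi=\{\alpha:2\alpha\in\Theta\}$. The map $(\alpha,\beta)\mapsto(\alpha+\beta,\alpha-\beta)$ is a homomorphism from $\{(\alpha,\beta)\in\Xi^2:\alpha-\beta\in\Theta\}$ onto $\Theta^2$. So two independent samples from $\langle\cdot\rangle_\ell$ can be written $\theta=\alpha+\beta$ and $\theta'=\alpha-\beta$, where $(\alpha,\beta)$ has law proportional to

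$$1_{(\alpha-\beta\in\Theta)}\exp\Big(2\sum_b\ell(b)\cos\alpha_b\cos\beta_b\Big).$$

This is a positive semidefinite kernel on $\Xi$, as one sees by expanding the exponential. Therefore

$$\frac{\partial f_\ell(a)}{\partial\ell(b)}=\operatorname{cov}(\cos\theta_a,\cos\theta_b)=2E[\sin\alpha_a\sin\alpha_b\,\sin\beta_a\sin\beta_b]\ge0 .$$

Since $f_0\ge0$, this proves (i). Next,

$$f_\ell(a)f_\ell(b)=Ee^{i(\theta_a-\theta'_b)}=E\big[e^{i(\alpha_a-\alpha_b)}e^{i(\beta_a+\beta_b)}\big].$$

The Cauchy–Schwarz inequality for the kernel bounds the square of this by $f_\ell(a-b)f_\ell(a+b)$, which gives (ii).

The function $F$ is convex and decreasing, and

$$\Phi(\ell'\mid\ell)=\int_0^1\sum_b\ell'(b)\big(1-f_{\ell+u\ell'}(b)\big)\,du.$$

With (i), this gives (iii) and the first half of (iv). If $\ell'$ has mass 1 then $0\le\mathcal E_{\ell'}\le2$, so $\Phi(\ell'\mid\ell)\ge\langle1-e^{-\mathcal E_{\ell'}}\rangle_\ell\ge\langle\mathcal E_{\ell'}\rangle_\ell/3$. ∎

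We now carry out Idea 3. The proof combines Beck's partial coloring method [2] with repeated halving of the support, as in Talagrand [20]. Write $\delta_b$ for the unit mass at $b$.

**Proposition 3.1:** *Let $m\ge2$, $a_0\in A$ and $\mathcal D\subset A$. Let $i$ range over at most $m$ indices, with weights $w_i\in[1,m]$. Suppose each $a\in A$ is written as*

$$a=a_0+\sum_i b_i(a),\qquad b_i(a)\in\mathcal D .$$

*For a noise $\ell$, let $K$ be the average over $a\in A$ of $K_a=\Phi\big(\sum_i w_i\delta_{b_i(a)}\mid\ell\big)$. Then*

$$F(\ell)\le C\Big(K+1+\sum_i 1/w_i\Big)\big(\log^2m+\log|\mathcal D|\big). \tag{3.2}$$

*Proof:* Fix $a$, and write $b_i=b_i(a)$ and $\varphi=-\log f_\ell$. We evolve nonnegative integer coefficients $c=(c_i)$, all initially 1. Call $i$ *active* if $0<c_i<w_i$. Let $k(c)$ be the number of active indices, and put

$$K(c)=\Phi\Big(\sum_{i\text{ active}}c_i^2\delta_{b_i}\ \Big|\ \ell\Big).$$

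If $k(c)<32(K(c)+1)$, the state $c$ is absorbing.

Otherwise, consider independent variables $\xi_i$, for $i$ active, equal to $1$ and $-1$ with probability $1/8$ each and to 0 otherwise. Put $v=\sum\xi_ic_ib_i$. We have $1-x\ge e^{-2x}$ on $[0,1/2]$, and $1-\cos c\theta\le c^2(1-\cos\theta)$ for integers $c$. So

$$Ef_\ell(v)=\Big\langle\prod_{i\text{ active}}\Big(1-\frac{1-\operatorname{Re}\chi(c_ib_i)}4\Big)\Big\rangle_\ell\ \ge\ e^{-K(c)} .$$

By Hoeffding's inequality, the chance that fewer than $k(c)/8$ of the $\xi_i$ are nonzero is at most $e^{-k(c)/32}\le e^{-K(c)-1}$. Since $f_\ell\le1$, some $\xi$ has at least $k(c)/8$ nonzero entries and satisfies

$$\varphi(v)\le K(c)+1. \tag{3.3}$$

Fix such a $\xi$. Choose one fair sign $\pm$, and replace each active $c_i$ by $c_i(1\pm\xi_i)$. This changes $\sum c_ib_i$ by $\pm v$.

Run the process for $R=\lceil16\log m\rceil$ steps. Each $c_i$ is a martingale with mean 1, bounded by $2m$. An active index has $c_i^2\le w_ic_i$. So concavity and monotonicity of the gain show that, at every step,

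$$EK(c)\le K_a. \tag{3.4}$$

At the end, the nonzero coefficients are of three kinds.

- Those with $c_i\ge w_i$ have expected number at most $\sum1/w_i$.
- Those active in an absorbing state have expected number at most $32(K_a+1)$, by Eq. (3.4).
- Those active in a nonabsorbing state have expected number at most $m(15/16)^R\le1$. Indeed, each step sets on average at least $1/16$ of the active coefficients to zero.

Now $a=a_0+a'+\sum c_ib_i$, where $a'$ is a sum of at most $R$ terms $\pm v$. Applying Lemma 3.1(ii) along a balanced binary tree gives $\varphi(a')\le2R\sum\varphi(v)$. So $E\varphi(a')\le2R^2(K_a+1)$ by Eqs. (3.3) and (3.4).

Take $a$ uniform and apply Markov's inequality. At least half of the elements of $A$ have a representation with

$$\varphi(a')\le x:=8R^2(K+1),\qquad \#\{i:c_i\ne0\}\le y:=4\Big(32K+33+\sum1/w_i\Big).$$

By Eq. (3.1) there are at most $e^{x-F(\ell)}|A|$ choices for $a'$. There are at most $(1+2m|\mathcal D|)^y$ choices for $\sum c_ib_i$. Hence $F(\ell)\le\log2+x+y\log(1+2m|\mathcal D|)$. ∎

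## 4. THE NOISE PRODUCED BY THE WALK

Now let $A$ be an abelian normal subgroup of $G$, written multiplicatively. Put

$$Q=G/A,\qquad N=|Q|,\qquad\lambda=1+\log N,\qquad L=\log(2r\Delta).$$

A bar denotes the image in $Q$. Let $p_t$ be the law of $\bar X_t$, let $xp_t$ be its left translate by $x$, and let $|x|$ be word length in $Q$. The group $Q$ acts on $A$ by conjugation, written $x\cdot b$, and therefore acts on noises. The definitions of Section 3 are equivariant under this action.

### 4.1. Smoothness in the Quotient

The following estimates are instances of the entropy method of [13] and [3].

**LEMMA 4.1:** *For $x\in Q$, $u\ge0$ and $0<t\le s$,*

$$\operatorname{tv}(xp_t,p_t)\le|x|\sqrt{r\lambda/t}, \tag{4.1}$$

$$E\operatorname{tv}(\bar X_tp_{s-t},p_s)^2\le\lambda t/s, \tag{4.2}$$

$$E\operatorname{tv}(\bar X_up_t,p_t)^2\le\lambda u/t. \tag{4.3}$$

*Proof:* Recall that $\operatorname{tv}(p,q)^2\le\|\sqrt p-\sqrt q\|_2^2\le D(p\|q)$, where $D$ is relative entropy. Let $\eta(t)\le\lambda$ be the entropy of $p_t$. Then

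$$\eta(s)-\eta(s-t)=E\,D(\bar X_tp_{s-t}\,\|\,p_s).$$

This decreases in $s$ by data processing, so $\eta$ is concave. Since $\eta(0)=0$, the difference is at most $\lambda t/s$, which proves Eq. (4.2). Similarly,

$$r^{-1}\sum_hD(\bar hp_t\,\|\,p_t)=\eta'(t)\le\lambda/t,$$

and Eq. (4.1) follows by the triangle inequality.

Finally, averaging over left translations by the generators is a self-adjoint operator. The spectral theorem and the inequality $1-e^{-ux}\le ux$ give

$$E\|\bar X_u\sqrt{p_t}-\sqrt{p_t}\|_2^2\le\frac ur\sum_h\|\bar h\sqrt{p_t}-\sqrt{p_t}\|_2^2\le u\,\eta'(t).$$

This proves Eq. (4.3). ∎

### 4.2. Blocks

Fix a block length $s>0$. For $x,y\in Q$, let $\nu_s(x,y)$ be the law of $x\cdot(UU'^{-1})$, where $U,U'$ are independent samples from $\mu_s$ conditioned to have image $x^{-1}y$. This is a noise of mass 1, and $\nu_s(qx,qy)=q\cdot\nu_s(x,y)$. Also $\nu_s(y,x)=\nu_s(x,y)$, because $\mu_s$ is symmetric and $y\cdot(U^{-1}U')=x\cdot(U'U^{-1})$. Put

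$$\rho_s=\sum_yp_s(y)\,\nu_s(1,y).$$

Fix an integer $n\ge1$. For a random walk $Y=(Y_k)$ on $Q$ with step law $p_s$, put

$$\Lambda(Y)=\sum_{k=1}^n\nu_s(Y_{k-1},Y_k).$$

For the rest of Section 4, fix a noise $\ell_0$. Let $\ell=q\cdot\ell_0$, where $q$ is uniform on $Q$ and independent of everything else. Define

$$\kappa=E\,\Phi(\Lambda(Y)\mid\ell),\qquad g(b)=E\big[1-f_{\ell+\Lambda(Y)}(b)\mid Y_0=1\big].$$

The law of $\ell$ is invariant, so $\kappa$ does not depend on $Y_0$. Finally put

$$d(y,y')=n^{-1}\sum_{k=0}^{n-1}\operatorname{tv}(yp_{ks},y'p_{ks}).$$

The next lemma attaches a walk to each of many points at little total cost.

**LEMMA 4.2:** *We have $\sum_b\rho_s(b)g(b)\le3\kappa/n$. For any $y_0,\dots,y_m\in Q$ there is a random noise $\Lambda^*$, independent of $\ell$, such that*

$$E\,\Phi(\Lambda^*\mid\ell)\le\kappa\Big(1+\sum_{i=1}^md(y_{i-1},y_i)\Big), \tag{4.4}$$

$$E\big[1-f_{\ell+\Lambda^*}(y_i\cdot b)\big]\le g(b)\quad\text{for all } i \text{ and } b. \tag{4.5}$$

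*Proof:* Let $e_k$ be the expected gain from one block of the walk, when it is added to $\ell$ together with the following $k$ blocks. By invariance, $e_k$ does not depend on where the block starts. It decreases in $k$ by Lemma 3.1(iii). Telescoping gives $e_0+\dots+e_{n-1}=\kappa$, so $e_n\le\kappa/n$.

An independent block leaving 1 can be reversed and regarded as the block preceding a walk started at 1. So Lemma 3.1(iv) gives $\sum\rho_s(b)g(b)\le3e_n$, which is the first assertion.

Walks started at $y$ and $y'$ can be coupled so that they agree from a time $\zeta$ onward, where

$$P(\zeta>k)=\operatorname{tv}(yp_{ks},y'p_{ks})$$

and $\zeta$ is a randomized stopping time for each walk separately (Pitman [17]). To see this, let $S$ be the transition matrix, and let $\alpha_k,\alpha'_k$ be the positive and negative parts of $yp_{ks}-y'p_{ks}$. Then

$$\alpha_kS-\alpha_{k+1}=\alpha'_kS-\alpha'_{k+1}\ge0.$$

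Stop the two walks so that their surviving masses at time $k$ are $\alpha_k$ and $\alpha'_k$. The time and place of stopping then have the same law for both walks, and can be taken equal.

Use this coupling for consecutive pairs to construct walks $Y^0,\dots,Y^m$ from $y_0,\dots,y_m$. Let $\Lambda^*$ be $\Lambda(Y^0)$ plus, for each $i\ge1$, the first $\min(\zeta_i,n)$ blocks of $Y^i$. Then $\Lambda^*\ge\Lambda(Y^i)$ for every $i$, and Eq. (4.5) follows from Lemma 3.1(i).

Add these initial pieces in order of $i$. When the piece from $Y^i$ is added, the rest of $\Lambda(Y^i)$ is already present. By Lemma 3.1(iii), its gain is at most

$$\sum_{k=1}^n1_{(\zeta_i\ge k)}\,\Phi\Big(\nu_s(Y^i_{k-1},Y^i_k)\ \Big|\ \ell+\sum_{l=k+1}^n\nu_s(Y^i_{l-1},Y^i_l)\Big).$$

By the stopping time property, this has expectation $\sum_kP(\zeta_i\ge k)e_{n-k}$. The first factor decreases in $k$ and the second increases. Chebyshev's sum inequality bounds the sum by $\kappa\,d(y_{i-1},y_i)$. ∎

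### 4.3. Links

We need to lift short paths in $Q$ to elements of $G$ built from typical pieces of the walk. For $j\ge0$ put

$$t_j=400\cdot4^jr\lambda,\qquad s_j=6400\,\lambda t_j .$$

Call $z\in Q$ *$j$-good* if $\operatorname{tv}(zp_{s_j-t_j},p_{s_j})\le1/4$. The same inequality then holds with $s_j$ replaced by any larger time.

A *link over $x$ of level $j$* is a random element $\sigma=UV^{-1}$ of $G$ such that

- $\bar\sigma=x$ and $\bar U$ is $j$-good, almost surely;
- the laws of $U$ and $V$ are each at most $2\mu_{t_j}$.

To construct links, let $p^\circ$ be the restriction of $p_{t_j}$ to the $j$-good points. By Eq. (4.2) it has mass at least $19/20$. Suppose $|x|,|xx'|\le2^j$. By Eq. (4.1), the measure $\min(p^\circ,xp^\circ,xx'p^\circ)$ has mass at least $1-2/20-3/20>1/2$.

Sample $z$ from this measure, normalized. Then sample $U_0,U_1,U_2$ from $\mu_{t_j}$ conditioned to have images $z$, $x^{-1}z$ and $(xx')^{-1}z$. The elements

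$$U_0U_1^{-1},\qquad U_1U_2^{-1},\qquad U_0U_2^{-1} \tag{4.6}$$

are links of level $j$ over $x$, $x'$ and $xx'$, and the third is the product of the first two. In particular, a link of level $j$ exists over every $x$ with $|x|\le2^j$.

By a *seminorm* on $A$ we mean a nonnegative function satisfying $\|b^{-1}\|=\|b\|$ and $\|bb'\|\le\|b\|+\|b'\|$. For any random noise $\ell'$, the function $(E[1-f_{\ell'}(b)])^{1/2}$ is a seminorm, because $1-f_{\ell'}(b)=\frac12\langle|1-\chi(b)|^2\rangle_{\ell'}$.

**LEMMA 4.3:** *Fix a seminorm, $\epsilon\ge0$ and $j\ge0$, and let $s=s_j$. Call $y\in Q$ a base point if $\sum_b\rho_s(b)\|y\cdot b\|^2\le\epsilon^2$. All links below have level at most $j$, and their joint law is arbitrary.*

i. *If $y$ is a base point, $\bar W=\bar W'$, and $W,W'$ each have law at most $c\mu_s$, then $E\|y\cdot(WW'^{-1})\|^2\le4c\epsilon^2$.*

ii. *If $y,yx$ are base points and $\sigma,\sigma'$ are links over $x$, then $E\|y\cdot(\sigma\sigma'^{-1})\|^2\le64\epsilon^2$.*

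iii. *Suppose $y,yx,yxx'$ are base points and $|x|,|xx'|\le2^j$. If $\sigma,\sigma',\sigma''$ are links over $x,x',xx'$, then $E\|y\cdot(\sigma\sigma'\sigma''^{-1})\|^2\le576\epsilon^2$.*

*Proof:* (i) Given $(W,W')$, sample $U$ from $\mu_s$ conditioned on $\bar U=\bar W$. Both $WU^{-1}$ and $W'U^{-1}$ have law at most $c\rho_s$. Now use the triangle inequality.

(ii) Write $\sigma=UV^{-1}$ and $\sigma'=U'V'^{-1}$, with associated times $t,t'\le t_j$. Goodness gives

$$\operatorname{tv}(\bar Up_{s-t},\bar U'p_{s-t'})\le1/2.$$

Given $U,V,U',V'$, sample a point from the normalized minimum of these two measures. Lifting it gives $R,R'\in G$ with $\bar U\bar R=\bar U'\bar R'$ and with conditional laws at most $2\mu_{s-t}$ and $2\mu_{s-t'}$. Then also $\bar V\bar R=\bar V'\bar R'$, and each of $UR,\ VR,\ U'R',\ V'R'$ has law at most $4\mu_s$.

Put $b_1=UR(U'R')^{-1}$ and $b_2=V'R'(VR)^{-1}$. Multiplying out gives $\sigma\sigma'^{-1}=(x\cdot b_2)\,b_1$. Apply (i) at $y$ and at $yx$, with $c=4$.

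(iii) Write $\sigma,\sigma',\sigma''$ as the links in Eq. (4.6) multiplied on the left by $d_1,d_2,d_3\in A$. Then $\sigma\sigma'\sigma''^{-1}=d_1(x\cdot d_2)d_3^{-1}$. Apply (ii) three times. ∎

### 4.4. The Main Estimate

Let $J=\lceil\log_2\Delta\rceil$, and let $m_j=2^{J-j+1}$ for $0\le j\le J$. Let $\kappa_j$ and $g_j$ be the quantities of Section 4.2 for $s=s_j$ and $n=m_j^2$. The total duration

$$T=m_j^2s_j$$

does not depend on $j$, and $r\Delta^2\lambda\le T\le Cr\Delta^2\lambda^2$.

**Proposition 4.1:** *There is a number $B$, with $1\le B\le C\lambda L^3$, such that for every noise $\ell_0$,*

$$F(\ell_0)\le B\Big(1+\frac1{J+1}\sum_{j=0}^J\kappa_j\Big). \tag{4.7}$$

*Proof:* For each $j\le J$ and each $x$ with $|x|\le2^j$, choose a link $\sigma_j(x)$ over $x$ of level $j$. This table of links is independent of $\ell$, and the same table is used for all $a\in A$.

Write $a=h_1\cdots h_{2^J}$ with $h_i\in H\cup\{1\}$. For a dyadic interval $I\subset\{1,\dots,2^J\}$, let $x_I\in Q$ be the image of the subword indexed by $I$. Let $y_I$ be the image of the subword preceding $I$. Define elements of $A$ by

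$$b_I=y_I\cdot\big(h_i\,\sigma_0(\bar h_i)^{-1}\big)\qquad\text{if }I=\{i\},$$

$$b_I=y_I\cdot\big(\sigma_{j-1}(x_{I'})\,\sigma_{j-1}(x_{I''})\,\sigma_j(x_I)^{-1}\big)\qquad\text{if }|I|=2^j>1,$$

where $I',I''$ are the left and right halves of $I$.

Replace each letter by its link, and then merge neighboring links level by level. Each operation produces one element of $A$, and moving it to the left end conjugates it by $y_I$. Therefore

$$a=\Big(\prod_Ib_I\Big)\sigma_J(1). \tag{4.8}$$

Given the table, all the $b_I$, for all $a$, belong to one set $\mathcal D$ of size at most $N(r+1)+JN^3$.

We claim that, for each $a$ and $j$,

$$E\,\Phi\Big(m_j\sum_{|I|=2^j}\delta_{b_I}\ \Big|\ \ell\Big)\le C\kappa_j. \tag{4.9}$$

It suffices to find a random noise $\Lambda^*$ with

$$E\,\Phi(\Lambda^*\mid\ell)\le4\kappa_j,\qquad E\big[1-f_{\ell+\Lambda^*}(b_I)\big]\le C\kappa_j/m_j^2\quad(|I|=2^j). \tag{4.10}$$

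Indeed, by Lemma 3.1(iii) and (iv), the gain in Eq. (4.9) is at most

$$\Phi(\Lambda^*\mid\ell)+m_j\sum_{|I|=2^j}\big(1-f_{\ell+\Lambda^*}(b_I)\big),$$

and the sum has $m_j/2$ terms.

We will apply Lemma 4.2 to a sequence of at most $m_j+1$ points, possibly random, whose consecutive members satisfy

$$E\operatorname{tv}(yp_t,y'p_t)\le\sqrt{s_j/t}\qquad(t>0). \tag{4.11}$$

This implies $E\,d(y,y')\le(1+2\sqrt n)/n\le3/m_j$. The first half of Eq. (4.10) then follows from Eq. (4.4). Put $\epsilon^2=3\kappa_j/m_j^2$.

*The case $j\ge1$.* Use the images of the prefixes whose lengths are multiples of $2^{j-1}$. Eq. (4.11) follows from Eq. (4.1). Take $\Lambda^*$ independent of the table. By Lemma 4.2, all these points are base points for the seminorm given by $\|b\|^2=E[1-f_{\ell+\Lambda^*}(b)]$. Lemma 4.3(iii) now gives the second half of Eq. (4.10).

*The case $j=0$.* Here we shift the points slightly, to avoid losing a factor $r$. Fix a letter $h=h_i\ne1$, and write $\sigma_0(\bar h)=UV^{-1}$. Take an independent walk conditioned to use the generator $h$ by time $r$. Let $u$ be the first time it does so, and let $W=W_i$ be its position just before then. Given $u$, sample $R$ independently from $\mu_{s_0-t_0-u}$.

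The conditioning event has probability $1-e^{-1}>1/2$, so $WhVR$ has law at most $4\mu_{s_0}$. Given $u$, the element $W$ is distributed as $X_u$ conditioned not to have used $h$, so its law is at most $e\mu_u$. Hence $WUR$ has law at most $6\mu_{s_0}$. These two products have the same image in $Q$, and

$$(WhVR)(WUR)^{-1}=\bar W\cdot\big(h\,\sigma_0(\bar h)^{-1}\big).$$

The identity is a base point for the seminorm $\sqrt{g_0}$. So Lemma 4.3(i) gives

$$E\,g_0\big(\bar W_i\cdot(h_i\,\sigma_0(\bar h_i)^{-1})\big)\le24\epsilon^2. \tag{4.12}$$

If $h_i=1$, the same bound holds with $W_i=1$ and $u=0$.

Conditionally on the $W_i$, apply Lemma 4.2 to the points $y_{\{i\}}\bar W_i^{-1}$, independently of the table. By Eqs. (4.1) and (4.3), the left side of Eq. (4.11) is at most $(1+2\sqrt e)\sqrt{r\lambda/t}$, so Eq. (4.11) holds. Eqs. (4.5) and (4.12) give the second half of Eq. (4.10). This proves the claim.

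Finally, for each value of $\ell$ and of the table, apply Proposition 3.1 to Eq. (4.8). Take $m=2^{J+1}$, and $w_I=m_j$ when $|I|=2^j$. Then $\sum1/w_I=(J+1)/2$. By subadditivity and Eq. (4.9), $EK\le C\sum_j\kappa_j$. Since $F(\ell)=F(\ell_0)$, taking expectations in Eq. (3.2) gives Eq. (4.7) with

$$B\le C(J+1)(L^2+\lambda)\le C\lambda L^3 .\qquad∎$$

## 5. NEARLY QUADRATIC-TIME SIMULATION

**THEOREM 5.1:** *Let $G$ be a finite group with an abelian subgroup of index $N$. For every Cayley graph of $G$ as in Section 1.1,*

$$\tau\le C\,r\Delta^2\log^3(2N)\,\log^4(2r\Delta).$$

*Proof:* By the Chermak–Delgado theorem ([12], Theorem 1.41), $G$ has a characteristic abelian subgroup of index at most $N^2$. After changing $C$, we may therefore assume the setting of Section 4.

Divide time into rounds of length $2T$. The first half of a round is a single block. For the second half, choose $j$ uniformly from $\{0,\dots,J\}$, independently of everything else, and use $m_j^2$ blocks of length $s_j$. Let $\mathcal F_k$ record these choices, and the positions in $Q$ at the ends of all blocks, during the first $k$ rounds. Let $\ell^{(k)}$ be the sum of $\nu_s(x,y)$ over those blocks, where $s$ is the length of a block and $x,y$ are its endpoints.

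We first bound the conditional law of the walk. Fix a lift $\hat x\in G$ of each $x\in Q$, with $\hat1=1$. A block from $x$ to $y$ with increment $U$ contributes the element $\hat xU\hat y^{-1}\in A$. The position $X_{2kT}$ is the product of these contributions followed by the lift of the final endpoint. Given $\mathcal F_k$, the contributions are independent, and

$$\big|E[\chi(\hat xU\hat y^{-1})\mid\mathcal F_k]\big|^2=1-\mathcal E_{\nu_s(x,y)}(\chi)\le e^{-\mathcal E_{\nu_s(x,y)}(\chi)}.$$

By Parseval's identity, the conditional density $\psi_k$ of $X_{2kT}$ with respect to $\pi$ satisfies

$$\|\psi_k\|^2_{L^2(\pi)}\le N\,e^{F(\ell^{(k)})}. \tag{5.1}$$

We next show that the potential contracts. The walk on $Q$ also satisfies Eq. (2.1), and $T\ge r\Delta^2\lambda$, so $p_T\ge1/(2N)$ everywhere. Thus, given $\mathcal F_k$, the second half of the next round starts from a law which is at least half of the uniform law on $Q$.

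Apply Proposition 4.1 with $\ell_0=\ell^{(k)}$. By equivariance, the conditional expected gain in that round is at least

$$\frac1{2(J+1)}\sum_j\kappa_j\ \ge\ \frac{F(\ell^{(k)})}{2B}-\frac12 .$$

Consequently

$$EF(\ell^{(k)})\le e^{-k/(2B)}\log|A|+B .$$

Take $k=\lceil2B\log(1+\log|A|)\rceil$. Then $EF(\ell^{(k)})\le2B$, so $F(\ell^{(k)})\le16B$ with probability at least $7/8$. On this event, Eqs. (2.1) and (5.1) show that a further time $r\Delta^2(8B+\lambda+1)$ brings the conditional law within $1/8$ of $\pi$ in total variation. Hence

$$\tau\le2kT+r\Delta^2(8B+\lambda+1).$$

Since $|A|\le(r+1)^\Delta$, we have $k\le CBL$. So $\tau\le Cr\Delta^2\lambda^3L^4$. ∎

**COROLLARY 5.1:**

i. *For every finite group, Theorem 5.1 holds with $N$ replaced by the largest dimension $M$ of an irreducible complex representation.*

ii. *Every Cayley graph of a finite metabelian group satisfies Eq. (1.2).*

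iii. *Let $\Gamma$ be a group with a fixed finite symmetric generating set. Suppose $\Gamma$ has an abelian normal subgroup with virtually nilpotent quotient. Then its finite quotients, with the induced generators, satisfy $\tau=O(\Delta^2\log^7(2\Delta))$, where the constant depends only on $\Gamma$ and its generators.*

*Proof:* (i) Cossey, Halasi, Maróti and Nguyen [5] prove, using the classification of finite simple groups, that every finite group has an abelian subgroup of index at most $M^8$.

(ii) The commutator subgroup is abelian. The quotient is abelian and has diameter at most $\Delta$, so its order is at most $(\Delta+1)^r$.

(iii) Finitely generated virtually nilpotent groups have polynomial growth. So the image of the abelian subgroup has index at most polynomial in $\Delta$. ∎

We return to sample averages. Let $\phi:G\to\mathbb R$ have mean $\bar\phi$ and variance $v>0$ under $\pi$. As in [1], run the discrete-time walk from any starting point for a Poisson$(K_0)$ number of steps. Let $\hat\phi$ be the average of $\phi$ over the next $K_1$ steps.

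**COROLLARY 5.2:** *Under the hypothesis of Theorem 5.1, let $k$ be a positive integer and let $K_0$ be at least $k$ times the bound given there. Then for every $\delta>0$,*

$$P\big(|\hat\phi-\bar\phi|>\delta\sqrt v\big)\le2^{-k}+\frac{2r\Delta^2}{\delta^2K_1}.$$

*Proof:* By submultiplicativity, the position after the delay is within $2^{-k}$ of uniform in total variation. From a uniform start, Eq. (2.1) and the spectral expansion give $\operatorname{var}\hat\phi\le2r\Delta^2v/K_1$. Apply Chebyshev's inequality. ∎

## 6. MISCELLANEOUS REMARKS

i. Theorem 5.1 improves on the eigenvalue bound when $\log^3(2N)\log^4(2r\Delta)$ is small compared with $\log|G|$. At bounded degree it gives $\tau\le\Delta^{2+o(1)}$ whenever $\log(2N)=\Delta^{o(1)}$. It gives no improvement for the symmetric groups. I have not determined the correct exponent for arbitrary finite groups, or even for all solvable groups of derived length three.

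ii. The three factors of $\log(2N)$ come from Eq. (4.1), Eq. (4.2) and the size of $\mathcal D$. No claim is made that the powers of the logarithms are sharp.

iii. There is no conflict with Example 2.1. The proof controls the *expected logarithm* of a conditional $L^2$ norm. The rare trajectories which dominate the unconditional $L^2$ norm contribute to this expectation at most their probability times $\log|A|$.

## References

1. Aldous, D. (1987). On the Markov chain simulation method for uniform combinatorial distributions and simulated annealing. *Probab. Engrg. Inform. Sci.* 1: 33–46.
2. Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1: 319–325.
3. Benjamini, I., Duminil-Copin, H., Kozma, G., and Yadin, A. (2015). Disorder, entropy and harmonic functions. *Ann. Probab.* 43: 2332–2373.
4. Breuillard, E. and Tointon, M. (2016). Nilprogressions and groups with moderate growth. *Adv. Math.* 289: 1008–1055.
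5. Cossey, J. P., Halasi, Z., Maróti, A., and Nguyen, H. N. (2015). On a conjecture of Gluck. *Math. Z.* 279: 1067–1080.
6. Diaconis, P. and Hough, R. (2021). Random walk on unipotent matrix groups. *Ann. Sci. Éc. Norm. Supér.* 54.
7. Diaconis, P. and Saloff-Coste, L. (1993). Comparison techniques for random walk on finite groups. *Ann. Probab.* 21: 2131–2156.
8. Diaconis, P. and Saloff-Coste, L. (1994). Moderate growth and random walk on finite groups. *Geom. Funct. Anal.* 4: 1–36.
9. Ginibre, J. (1970). General formulation of Griffiths' inequalities. *Comm. Math. Phys.* 16: 310–328.
10. Guo, D. (2026). Random walks on vertex-transitive graphs with moderate growth. arXiv:2611.41534.
11. Hermon, J., Huang, X., and Salez, J. (2026). Cutoff for random walks on nilpotent groups. arXiv:2610.35561.
12. Isaacs, I. M. (2008). *Finite Group Theory*. American Mathematical Society, Providence.
13. Kaimanovich, V. A. and Vershik, A. M. (1983). Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11: 457–490.
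14. Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, Providence.
15. Münch, F. and Salez, J. (2023). Mixing time and expansion of non-negatively curved Markov chains. *J. Éc. polytech. Math.* 10.
16. Peres, Y. and Revelle, D. (2004). Mixing times for random walks on finite lamplighter groups. *Electron. J. Probab.* 9: 825–845.
17. Pitman, J. W. (1976). On coupling of Markov chains. *Z. Wahrsch. Verw. Gebiete* 35: 315–322.
18. Price, T. M. (2017). An inequality for the heat kernel on an Abelian Cayley graph. *Electron. Commun. Probab.* 22.
19. Regev, O. and Stephens-Davidowitz, N. (2017). An inequality for Gaussians on lattices. *SIAM J. Discrete Math.* 31: 749–757.
20. Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* 108: 363–369.
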